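# ON THE BEST POSSIBLE CONVERGENCE FACTOR OF THE SAOR METHOD FOR SYMMETRIC POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the stationary symmetric accelerated overrelaxation (SAOR) method can converge on a symmetric positive definite matrix with $N\ge2$ diagonal blocks. If some choice of the parameters gives a convergence factor at most $r\in(0,1)$, then the block Jacobi scaled condition number is at most an absolute constant times $N^{2\beta}/(1-r)$, where $\beta=\frac2\pi\arcsin\sqrt r$. For every $N$ and $r$ this is sharp up to an absolute constant. For the pointwise method on Stieltjes matrices of order $n$, with $r$ fixed, the sharp order is $n^\beta$. It is attained by sparse matrices whose number of nonzeros per row depends only on $r$.

*Key words*: Relaxation method, SAOR method, Lower bound, Positive definite matrix, Sparse Stieltjes matrix.

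## 1. Introduction

Relaxation methods solve a system of linear equations

$$Ax=b,\qquad A\in L(R^n)\ \text{symmetric positive definite}, \tag{1.1}$$

by repeated sweeps through the unknowns. The accelerated overrelaxation sweep of Hadjidimos [6] has two parameters, $\gamma$ and $\omega$. A forward sweep followed by a backward one gives the SAOR method [7], which is the SSOR method when $\gamma=\omega$. Bai and Huang [2] proved, without assuming property A, that the SAOR method converges whenever $\omega(2-\gamma)A_D+\omega(\gamma-\omega)A$ is positive definite, $A_D$ being the block diagonal of $A$. From this they derived parameter regions in terms of the extreme eigenvalues of the Jacobi matrix. Their conclusion is that the convergence factor is less than one. We ask how far below one it can be when those eigenvalues are given.

The known lower bounds address other questions. Kahan's bound and Young's theory [15] concern the SOR and SSOR methods. Oswald [12] and Xiao, Xiao and Sun [14] construct particular matrices on which relaxation is slow. Arjevani, Shalev-Shwartz and Shamir [1] treat iterations with a scalar or diagonal inversion matrix. We know of no sharp lower bound for the SAOR method that holds for every matrix (1.1) and all parameters.

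In this paper we prove such a bound. Let $A$ have $N$ diagonal blocks, let $\kappa$ be the ratio of the extreme eigenvalues of $A_D^{-1}A$, and put $\beta=\frac2\pi\arcsin\sqrt r$. We show that a convergence factor at most $r\in(0,1)$ forces

$$\kappa\le C\,\frac{N^{2\beta}}{1-r}, \tag{1.2}$$

and that only the absolute constant $C$ can be improved. In particular, the best factor attainable among matrices with $\kappa\ge N^s$, $0<s\le2$, tends to $\sin^2(\pi s/4)$ as $N\to\infty$. The bound also holds for every other block triangular sweep followed by its transpose.

For the pointwise method on Stieltjes matrices, $N^{2\beta}$ is replaced by $n^\beta$. We attain this order, for each fixed $r$, with a bounded number of nonzeros per row. Hence for every $s<1$ there are sparse Stieltjes systems with $\kappa\ge cn^s$ on which the SAOR method needs $O(n)$ operations per digit, while the SSOR method needs at least order $n^{s/2}$ sweeps per digit. All the lower bounds concern the stationary iteration, without Chebyshev or conjugate gradient acceleration.

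The closest earlier mathematics lies in the theory of bases. Fast convergence forces a large angle, in the energy inner product, between the first blocks of unknowns and the remaining ones. McCarthy and Schwartz [10] and Gurarii and Gurarii [5] drew sublinear estimates from such angle conditions; see also Nikolski [11]. The classical bisection argument would give (1.2) with the strictly larger exponent $\log_2(1+\sqrt r)$ in place of $\beta$. We use instead a weight condition of Helson–Szegő type [8] and a test function in the manner of Pichorides [13], built from the conformal map of Kanas and Wiśniowska [9]. Our examples start from power weights, which are the standard source of conditional bases; see [4, 11].

## 2. Review of the SAOR Method

Let $A=(A_{i,j})$ be partitioned into $N\times N$ blocks, $N\ge2$, with square diagonal blocks, and partition vectors accordingly. The pointwise method is the case $N=n$. Write $A=A_D-A_L-A_U$, where $A_L=A_U^T$ is strictly block lower triangular. If $\underline\lambda$ and $\overline\lambda$ are the extreme eigenvalues of $\mathcal L_J=I-A_D^{-1}A$, as in [2], then those of $A_D^{-1}A$ are

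$$\lambda_{\min}=1-\overline\lambda\le1,\qquad \lambda_{\max}=1-\underline\lambda\ge1,\qquad\text{and}\quad \kappa=\lambda_{\max}/\lambda_{\min}.$$

For a real block lower triangular matrix $X$ put

$$\mathcal H(X)=(I-X^TA)(I-XA). \tag{2.1}$$

The SAOR iteration matrix is

$$\mathcal H_{SAOR}(\gamma,\omega)=\mathcal H\big(\omega(A_D-\gamma A_L)^{-1}\big),\qquad \gamma,\omega\in R,$$

and $\mathcal H_{SSOR}(\omega)=\mathcal H_{SAOR}(\omega,\omega)$. With $E=I-A^{1/2}XA^{1/2}$, the matrix (2.1) is similar to $E^TE$. Its spectral radius, the convergence factor, is therefore

$$\rho(\mathcal H(X))=\|E\|_2^2. \tag{2.2}$$

Throughout the paper,

$$0<r<1,\qquad q=\sqrt r=\sin\alpha,\qquad 0<\alpha<\frac\pi2,\qquad \beta=\frac{2\alpha}\pi .$$

We write $\|x\|_A^2=x^TAx$, $\operatorname{Re}M=(M+M^T)/2$ for a real matrix $M$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta$. For a finitely supported sequence $y$, let $\hat y(\theta)=\sum_jy_je^{ij\theta}$. Inequalities between symmetric matrices refer to their quadratic forms.

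**Lemma 2.1.** *Let $X$ be real and block lower triangular, with $\rho(\mathcal H(X))\le r$. Then $X$ is nonsingular, and*

(*i*) *the inequality*

$$\|G^{-1/2}(G-M)G^{-1/2}\|_2\le q \tag{2.3}$$

*holds for $(G,M)=(A^{-1},X)$ and for $(G,M)=(A,(1-r)X^{-1})$;*

(*ii*) $x_k^TA_{k,k}x_k\le\dfrac4{1-r}\,x^TAx$ *for all $x\in R^n$ and $1\le k\le N$.*

*Proof.* By (2.2), $\|E\|_2\le q<1$. This gives the nonsingularity of $X$ and the first case of (i). In the second case the matrix in (2.3) is $(rI-E)(I-E)^{-1}$, and

$$r\|(I-E)y\|_2^2-\|(rI-E)y\|_2^2=(1-r)\big(r\|y\|_2^2-\|Ey\|_2^2\big)\ge0 .$$

For (ii), write $x=u+v$, where $u$ is supported on the first $k$ blocks and $v$ on the others. Since $u^TX^{-1}v=0$, part (i) gives

$$|u^TAv|\le q\|u\|_A\|v\|_A. \tag{2.4}$$

Hence

$$\|x\|_A^2\ge\|u\|_A^2-2q\|u\|_A\|v\|_A+\|v\|_A^2\ge(1-r)\|u\|_A^2 .$$

The $k$th block of $x$, extended by zeros, is the difference of two such truncations $u$. This proves (ii). ∎

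All our examples use $(\gamma,\omega)=(2,1)$. This pair always satisfies the condition of Bai and Huang.

**Lemma 2.2.** *Let $M$ be real and lower triangular, let $A=\operatorname{Re}M$ be positive definite, and assume that*

$$|\operatorname{Im}y^HMy|\le\tan\alpha\ \operatorname{Re}y^HMy,\qquad\forall y\in C^n. \tag{2.5}$$

*Then the pointwise method for $A$ satisfies $\rho(\mathcal H_{SAOR}(2,1))\le r$.*

*Proof.* Here $A_D-2A_L=M$, so $X=M^{-1}$. By (2.5), $M=A^{1/2}(I+W)A^{1/2}$ with $W$ skew-symmetric and $\|W\|_2\le\tan\alpha$. Thus $E=I-(I+W)^{-1}$ is normal, with eigenvalues $it/(1+it)$, $|t|\le\tan\alpha$. Their moduli are at most $\sin\alpha$, and (2.2) applies. ∎

## 3. Lower Bounds for the SAOR Method

We first show that a matrix with a good triangular approximation cannot be much larger than its block diagonal.

**Lemma 3.1.** *Let $G$ be symmetric positive definite, with $N$ diagonal blocks and block diagonal $G_D$. If* (2.3) *holds for a block lower triangular $M$, then*

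$$G\le\Lambda G_D,\qquad\text{where}\quad\Lambda=\min\{N,\ 21N^\beta\}. \tag{3.1}$$

*Proof.* The bound $G\le NG_D$ follows from the Cauchy–Schwarz inequality. For the other bound, fix $x\in R^n$, let $x(\theta)$ have the blocks $e^{-ik\theta}x_k$, and put

$$w(\theta)=x(\theta)^HGx(\theta),\qquad v(\theta)=x(\theta)^HMx(\theta).$$

Then $w$ is a nonnegative trigonometric polynomial of degree less than $N$, with $w(0)=x^TGx$ and $\langle w\rangle=x^TG_Dx$. The polynomial $v$ has no negative frequencies, and $|w-v|\le qw$ by (2.3). If a continuous function $t$ has only positive frequencies, then $\langle tv\rangle=0$, so $|\langle tw\rangle|\le q\langle|t|w\rangle$. Consequently

$$\langle\varphi w\rangle\le\langle w\rangle,\qquad\text{where}\quad\varphi=1+\operatorname{Re}t-q|t|. \tag{3.2}$$

Let $w$ attain its maximum at $\theta_0$. Set $\delta=1-\beta$ and $z=e^{-1/N+i(\theta-\theta_0)}$, and choose

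$$t=\frac{\cosh(\xi+i\eta)-1}{1-q^2},\qquad \xi+i\eta=\delta\log\frac{1+\sqrt z}{1-\sqrt z}.$$

Being even in $\sqrt z$, the function $t$ is analytic in $|z|<1$. It vanishes at $z=0$, so (3.2) applies. Since $|\cosh(\xi+i\eta)-1|=\cosh\xi-\cos\eta$, we obtain

$$\varphi=\frac{(\cosh\xi+q)(\cos\eta-q)}{1-q^2}. \tag{3.3}$$

Now $|\eta|<\delta\pi/2$ and $\cos(\delta\pi/2)=q$. Therefore $\varphi>0$ everywhere.

Suppose that $|\theta-\theta_0|\le1/N$. Then $\sqrt z=e^{-a+i\tau}$ with $a=1/(2N)$ and $|\tau|\le a$, and

$$\frac{1+\sqrt z}{1-\sqrt z}=\frac{\sinh a+i\sin\tau}{\cosh a-\cos\tau}.$$

The argument of this number lies in $[-\pi/4,\pi/4]$. Its squared modulus is

$$\frac{\cosh a+\cos\tau}{\cosh a-\cos\tau}\ge\frac{\cosh a+\cos a}{\cosh a-\cos a}\ge\frac2{a^2}\ge N^2,$$

where the middle inequality follows by comparing Taylor coefficients. Thus $\cosh\xi\ge N^\delta/2$ and $|\eta|\le\delta\pi/4$. With $c=\cos(\delta\pi/4)$ we have $q=2c^2-1$, whence

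$$\frac{\cos\eta-q}{1-q^2}\ge\frac{c-q}{1-q^2}=\frac{1+2c}{4c^2(1+c)}\ge\frac38 .$$

So $\varphi\ge3N^\delta/16$ for $|\theta-\theta_0|\le1/N$.

Bernstein's inequality gives $|w''|\le N^2w(\theta_0)$, and hence $w(\theta)\ge w(\theta_0)\big(1-N^2(\theta-\theta_0)^2/2\big)$. Keeping only the arc $|\theta-\theta_0|\le1/N$ in (3.2), we find

$$x^TG_Dx\ge\frac1{2\pi}\cdot\frac{3N^\delta}{16}\cdot\frac5{3N}\,w(\theta_0)\ge\frac5{32\pi}N^{-\beta}\,x^TGx .$$

Since $32\pi/5<21$, the lemma follows. ∎

**Theorem 3.1.** *Let $A$ be symmetric positive definite with $N$ diagonal blocks. Assume that $\rho(\mathcal H_{SAOR}(\gamma,\omega))\le r$ for some real $\gamma,\omega$, or more generally that $\rho(\mathcal H(X))\le r$ for some real block lower triangular $X$. Then, with $\Lambda=\min\{N,21N^\beta\}$,*

$$\lambda_{\max}\le\Lambda,\qquad\lambda_{\min}\ge\frac{1-r}{4\Lambda},\qquad\kappa\le\frac{4\Lambda^2}{1-r}. \tag{3.4}$$

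*Proof.* Lemmas 2.1(i) and 3.1 give $A\le\Lambda A_D$ and $A^{-1}\le\Lambda(A^{-1})_D$. The first of these is the bound on $\lambda_{\max}$.

For fixed $x_k$, the minimum of $x^TAx$ over the other blocks is $x_k^T[(A^{-1})_{k,k}]^{-1}x_k$. Hence Lemma 2.1(ii) implies $(A^{-1})_D\le\frac4{1-r}A_D^{-1}$. It follows that $A^{-1}\le\frac{4\Lambda}{1-r}A_D^{-1}$, which is the bound on $\lambda_{\min}$. ∎

A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its Jacobi iteration converges [15], so $\lambda_{\max}<2$. If instead $A$ has at most $d$ nonzeros per row, then Gershgorin's theorem for $A_D^{-1/2}AA_D^{-1/2}$ gives $\lambda_{\max}\le d$ in the pointwise case. This yields the following result.

**Corollary 3.1.** *Let the pointwise SAOR method for* (1.1) *have convergence factor at most $r$. Then*

(1) $\kappa\le168\,n^\beta/(1-r)$ *if $A$ is a Stieltjes matrix;*

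(2) $\kappa\le84\,d\,n^\beta/(1-r)$ *if $A$ has at most $d$ nonzeros per row.*

For the pointwise SAOR method, $N$ in Theorem 3.1 may also be taken to be the largest number of vertices on an increasing path in the graph of $A$. Indeed, group the unknowns by the length of the longest increasing path ending at them. After this permutation the diagonal blocks are diagonal matrices and $A_L$ is strictly block lower triangular, so the iteration is unchanged.

## 4. Sharpness for General Matrices

In this section we attain all three bounds (3.4) with one matrix. A Toeplitz matrix supplies the power of $N$, and a dilation of Halmos type supplies the factor $1-r$.

**Theorem 4.1.** *For every $N\ge2$ and $r\in(0,1)$ there is a symmetric positive definite matrix of order $N$ for which the pointwise method has $\rho(\mathcal H_{SAOR}(2,1))=r$ and*

$$\lambda_{\max}\ge\Big(\frac N4\Big)^\beta,\qquad\lambda_{\min}\le(1-r)\Big(\frac N4\Big)^{-\beta},\qquad\kappa\ge\frac{N^{2\beta}}{16(1-r)}. \tag{4.1}$$

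*Proof.* Let $m=\lfloor N/2\rfloor$. Let $T$ be the unit lower triangular Toeplitz matrix of order $m$ formed from the Taylor coefficients of

$$f(z)=\Big(\frac{1+z}{1-z}\Big)^\beta .$$

Since $\beta<1$, $f$ belongs to the Hardy space $H^1$, and $y^HTy=\langle f(e^{i\theta})|\hat y|^2\rangle$. On the circle $f=|\cot(\theta/2)|^\beta e^{\pm i\alpha}$. Hence $P=\operatorname{Re}T$ is positive definite and $T$ satisfies (2.5). Moreover $1/f(z)=f(-z)$, so $T^{-1}=JTJ$ with $J=\operatorname{diag}((-1)^j)$. Thus $\operatorname{Re}T$ and $\operatorname{Re}T^{-1}$ have the same largest eigenvalue $\mu$.

The sum of the entries of $T$ is the coefficient of $z^{m-1}$ in

$$\frac{f(z)}{(1-z)^2}=\frac{(1+z)^\beta}{1-z}\,(1-z)^{-\beta-1}.$$

The coefficients of the first factor are at least $1$, because $\binom\beta1,\binom\beta2,\dots$ alternate in sign and decrease in modulus. So this sum is at least the corresponding coefficient of $(1-z)^{-\beta-2}$, which is $m\prod_{j=2}^m(1+\beta/j)$. Therefore

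$$\mu\ge\prod_{j=2}^m\Big(1+\frac1j\Big)^\beta=\Big(\frac{m+1}2\Big)^\beta\ge\Big(\frac N4\Big)^\beta. \tag{4.2}$$

Write $T=P^{1/2}(I+W)P^{1/2}$, where $W^T=-W$ and $\|W\|_2\le\tan\alpha$. Define

$$R=(\tan^2\alpha\,I+W^2)^{1/2},\qquad V=\begin{pmatrix}W&-R\\R&-W\end{pmatrix},\qquad Q=\begin{pmatrix}P^{1/2}&0\\0&I\end{pmatrix}.$$

As $R$ commutes with $W$, we have $V^T=-V$ and $V^2=-\tan^2\alpha\,I$. In particular,

$$(I\pm V)^{-1}=(1-r)(I\mp V). \tag{4.3}$$

The matrix $Q(I+V)Q$ has leading block $T$ and a positive definite symmetric part. It therefore has a unique factorization $LU$ with $L$ lower triangular and $U$ unit upper triangular. The leading blocks of $L$ and $U$ are $T$ and $I$. Put

$$Z=QU^{-1},\qquad M=Z^T(I+V)Z=U^{-T}L,\qquad A=\operatorname{Re}M=Z^TZ .$$

Then $M$ is lower triangular with leading block $T$, and $M=A_D-2A_L$. By (4.3),

$$\mathcal H_{SAOR}(2,1)=Z^{-1}\big(rI-(1-r)V\big)\big(rI+(1-r)V\big)Z=rI \tag{4.4}$$

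and $\operatorname{Re}M^{-1}=(1-r)A^{-1}$.

The leading blocks of $A_D$, $A$ and $A^{-1}$ are thus $I$, $\operatorname{Re}T$ and $(1-r)^{-1}\operatorname{Re}T^{-1}$, respectively. Hence $\lambda_{\max}\ge\mu$ and $1/\lambda_{\min}\ge\mu/(1-r)$, and (4.2) gives (4.1). If $N$ is odd, take the direct sum of $A$ with the $1\times1$ matrix $(1)$. ∎

Let $\rho_*(N,K)$ be the infimum of $\rho(\mathcal H_{SAOR}(\gamma,\omega))$ over all real parameters and all symmetric positive definite matrices with $N$ diagonal blocks and $\kappa\ge K$.

**Corollary 4.1.** *Fix $s>0$. Then*

(1) $\lim_{N\to\infty}\rho_*(N,N^s)=\sin^2(\pi s/4)$ *if $s\le2$;*

(2) $\frac1{32}N^{2-s}\le1-\rho_*(N,N^s)\le4N^{2-s}$ *for all large $N$ if $s>2$.*

*Proof.* Fix $r$ and let $N$ be large. If $2\beta<s$, Theorem 3.1 gives $\rho_*\ge r$. If $2\beta>s$, Theorem 4.1 gives $\rho_*\le r$. Since always $\rho_*\le1$, (1) follows.

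The upper bound in (2) follows from (3.4) and $\Lambda\le N$. For the lower bound take $1-r=N^{2-s}/32$. Then $1-\beta\le\sqrt{1-r}$, so $N^{2\beta}\ge N^2/2$ for large $N$, and (4.1) gives $\kappa\ge N^s$. ∎

By (4.4), one extrapolated SAOR step solves the extremal systems of even order exactly. So the restriction of Theorem 3.1 to the unaccelerated iteration cannot be removed.

## 5. Sharpness for Sparse Stieltjes Matrices

The matrices of Section 4 are dense, whereas relaxation is mainly used for sparse systems. We now show that the order $n^\beta$ in Corollary 3.1 is attained under both of its hypotheses at once. We start from a Toeplitz matrix that satisfies (2.5) with some room to spare. Its distant diagonals are then merged and shared out among the rows, at most one to each row.

**Theorem 5.1.** *For every $r\in(0,1)$ there are constants $d$ and $C$, depending only on $r$, with the following property. For every $n\ge2$ there is a Stieltjes matrix of order $n$, with at most $d$ nonzeros per row, for which the pointwise method satisfies*

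$$\rho(\mathcal H_{SAOR}(2,1))\le r,\qquad\lambda_{\min}\le Cn^{-\beta},\qquad\kappa\ge n^\beta/C. \tag{5.1}$$

*Proof.* All constants below depend only on $r$. Choose an integer $p$ so large that $\beta(p-1)>8$ and $\sigma=\beta(1+1/p)<1$. Then $p\ge10$ and

$$(p-1)\sigma<p\beta,\qquad4+p\sigma/2<p\beta. \tag{5.2}$$

*Step 1: the Toeplitz symbol.* For $0<\varepsilon<\beta/\sigma$ let

$$f(z)=(1-z)^\beta-\varepsilon(1-z)^\sigma=\sum_{l\ge1}c_l(1-z^l),\qquad|z|\le1 .$$

In the corresponding expansion of $(1-z)^\beta$, the $l$th coefficient is $\frac\beta l\prod_{j<l}(1-\beta/j)$. The sum of the coefficients from the $l$th on is $\prod_{j<l}(1-\beta/j)\le l^{-\beta}$. The same formulas hold for $\sigma$, and so

$$c_l>0,\qquad\sum_{j\ge l}c_j\le l^{-\beta}. \tag{5.3}$$

For $u\in C$ put $\Delta(u)=\sin\alpha\operatorname{Re}u-\cos\alpha\,|\operatorname{Im}u|$. This function is superadditive and positively homogeneous, and $\Delta(u)\ge-|u|$. We claim that, for a sufficiently small fixed $\varepsilon$, there is $\eta>0$ with

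$$\Delta(f(e^{i\theta}))\ge\eta|\theta|^\sigma,\qquad|\theta|\le\pi. \tag{5.4}$$

By symmetry let $0<\theta\le\pi$. Then $1-e^{i\theta}=ae^{-i\psi}$, where $a=2\sin(\theta/2)$ and $\psi=(\pi-\theta)/2$. The left side of (5.4) is the smaller of

$$\Delta_1=a^\beta\sin(\beta\theta/2)+\varepsilon a^\sigma\sin(\sigma\psi-\alpha),\qquad
\Delta_2=a^\beta\sin(\alpha+\beta\psi)-\varepsilon a^\sigma\sin(\alpha+\sigma\psi).$$

We have $\Delta_2\ge a^\beta(\min\{\sin\alpha,\sin2\alpha\}-2\varepsilon)$. As $\theta\to0$, the angle $\sigma\psi-\alpha$ tends to $(\sigma-\beta)\pi/2>0$. Hence $\Delta_1$ is at least a positive multiple of $\varepsilon a^\sigma$ on an interval $(0,\theta_1]$ independent of $\varepsilon$. On $[\theta_1,\pi]$, $\Delta_1$ has a positive lower bound once $\varepsilon$ is small. This proves (5.4).

*Step 2: the sparse matrix.* For $\nu\ge2$, let $g_\nu$ be the power of two in $[\nu^2,2\nu^2)$, and let $\ell_\nu$ be the least multiple of $g_\nu$ with $\ell_\nu\ge\nu^p$. The $\ell_\nu$ increase strictly, $\ell_\nu=O(\nu^p)$, and $\ell_{\nu+1}-\ell_\nu=O(\nu^{p-1})$.

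Choose successively pairwise disjoint residue classes $\mathcal Z_\nu$ modulo $g_\nu$. This is possible because the earlier classes are unions of classes modulo $g_\nu$, and their total density is less than $\sum_{j\ge2}j^{-2}<1$.

On sequences indexed by the integers, let $(Sy)_j=y_{j-1}$, and let $\Pi_\nu$ be multiplication by the indicator of $\mathcal Z_\nu$. For an integer $\nu_0\ge2$ to be chosen, define

$$\mathcal M=\sum_{l<\ell_{\nu_0}}c_l(I-S^l)+\sum_{\nu\ge\nu_0}w_\nu g_\nu\Pi_\nu(I-S^{\ell_\nu}),\qquad w_\nu=\sum_{\ell_\nu\le l<\ell_{\nu+1}}c_l. \tag{5.5}$$

This infinite matrix is lower triangular. Its diagonal entries are at least $c_1$, and its other entries are nonpositive. The classes $\mathcal Z_\nu$ are disjoint, and $\mathcal Z_\nu$ is invariant under translation by $\ell_\nu$. Hence every row and every column has at most $\ell_{\nu_0}$ nonzero off-diagonal entries.

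*Step 3: the error.* Let $y$ be a finitely supported complex sequence, and put $\mathcal E(y)=\langle|\theta|^\sigma|\hat y|^2\rangle$. By (5.5), the difference $y^H\mathcal My-\langle f(e^{i\theta})|\hat y|^2\rangle$ is the sum over $\nu\ge\nu_0$ of

$$\sum_{\ell_\nu\le l<\ell_{\nu+1}}c_l\,y^H(S^l-S^{\ell_\nu})y\ +\ w_\nu\,y^H(g_\nu\Pi_\nu-I)(I-S^{\ell_\nu})y. \tag{5.6}$$

We use the inequality $|1-e^{it}|\le2|t|^s$, valid for $0<s\le1$. With $s=\sigma$, it bounds the modulus of the first term of (5.6) by $2w_\nu(\ell_{\nu+1}-\ell_\nu)^\sigma\mathcal E(y)$.

In the second term we drop the index $\nu$. The operator $g\Pi-I$ is the sum of the $g-1$ modulations with frequencies $2\pi j/g$, $1\le j<g$, each with a coefficient of modulus one. Therefore

$$|y^H(g\Pi-I)(I-S^\ell)y|\le\sum_{j=1}^{g-1}\big\langle|1-e^{i\ell\theta}|\,|\hat y(\theta)|\,|\hat y(\theta^{(j)})|\big\rangle,$$

where $\theta^{(j)}\in[-\pi,\pi)$ is congruent to $\theta+2\pi j/g$ modulo $2\pi$. Since $g$ divides $\ell$, we have $e^{i\ell\theta}=e^{i\ell\theta^{(j)}}$. Also $\max\{|\theta|,|\theta^{(j)}|\}\ge\pi/g$. It follows that

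$$|1-e^{i\ell\theta}|\le2\big(\ell\min\{|\theta|,|\theta^{(j)}|\}\big)^{\sigma/2}\le2(\ell g)^{\sigma/2}|\theta|^{\sigma/2}|\theta^{(j)}|^{\sigma/2}.$$

By the Cauchy–Schwarz inequality, the second term of (5.6) has modulus at most $2w_\nu g_\nu^2\ell_\nu^{\sigma/2}\mathcal E(y)$. Altogether,

$$\big|y^H\mathcal My-\langle f(e^{i\theta})|\hat y|^2\rangle\big|\le C_1\,\mathcal E(y)\sum_{\nu\ge\nu_0}w_\nu\big(\nu^{(p-1)\sigma}+\nu^{4+p\sigma/2}\big), \tag{5.7}$$

with $C_1$ independent of $\nu_0$.

By (5.3), $\sum_{\nu\ge k}w_\nu\le k^{-p\beta}$. Summing over dyadic ranges of $\nu$ and using (5.2), we see that the series in (5.7) converges. Fix $\nu_0$ so large that the right side of (5.7) is at most $\frac\eta2\mathcal E(y)$. Then (5.4) gives

$$\Delta(y^H\mathcal My)\ge\frac\eta2\,\mathcal E(y)>0,\qquad y\ne0. \tag{5.8}$$

*Step 4: conclusion.* Let $M$ be the section of $\mathcal M$ on the indices $1,\dots,n$, and let $A=\operatorname{Re}M$. By (5.8), $A$ is positive definite and (2.5) holds. Thus $A$ is a Stieltjes matrix with at most $d=2\ell_{\nu_0}+1$ nonzeros per row, and Lemma 2.2 gives $\rho(\mathcal H_{SAOR}(2,1))\le r$.

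For $y=(1,\dots,1)^T$ we have $y^TA_Dy\ge c_1n$ and $|\hat y(\theta)|\le\min\{n,\pi/|\theta|\}$. By (5.7) and $|f(e^{i\theta})|=O(|\theta|^\beta)$,

$$y^TAy\le C_2\int_0^\pi\theta^\beta\min\{n^2,\pi^2\theta^{-2}\}\,d\theta\le C_3n^{1-\beta}.$$

Hence $\lambda_{\min}\le Cn^{-\beta}$. As $\lambda_{\max}\ge1$, (5.1) follows. ∎

The value of $d$ produced by this proof is large, and we have not optimized it. Some dependence on $r$ is necessary. Indeed, (2.4) gives $|a_{ij}|\le q\sqrt{a_{ii}a_{jj}}$ for $i\ne j$, so that $\lambda_{\min}\ge1-(d-1)\sqrt r$.

The second parameter of the SAOR method is essential in Theorem 5.1, as Kahan's determinant argument shows.

**Corollary 5.1.** *For the matrices of Theorem* 5.1 *and every real $\omega$, the pointwise SSOR method satisfies*

$$\rho(\mathcal H_{SSOR}(\omega))\ge1-4\sqrt C\,n^{-\beta/2}.$$

*Proof.* Suppose that $\rho(\mathcal H_{SSOR}(\omega))\le t^2$ with $0<t<1$, and let $X=\omega(A_D-\omega A_L)^{-1}$. Since $\det(I-XA)=(1-\omega)^n$, (2.2) gives $0<\omega\le1+t$. Lemma 2.1(i), with $t$ in place of $q$, gives

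$$\Big(\frac1\omega-\frac12\Big)A_D+\frac12A=\operatorname{Re}X^{-1}\le\frac1{1-t}A .$$

Hence $\lambda_{\min}\ge\big(\frac{1-t}{1+t}\big)^2$, and so $1-t^2\le4\sqrt{\lambda_{\min}}$. Now use (5.1). ∎

## 6. Applications to Block Tridiagonal Systems

Finally we consider block tridiagonal matrices, which include both model problems of [2]. For them a fixed convergence factor is incompatible with $\lambda_{\min}\to0$, however large $N$ is.

**Theorem 6.1.** *Let $A$ be symmetric positive definite and block tridiagonal, with $N$ diagonal blocks. Then, for all real $\gamma$ and $\omega$,*

$$\rho(\mathcal H_{SAOR}(\gamma,\omega))\ge1-\min\big\{4N\lambda_{\min},\ 19\sqrt{\lambda_{\min}}\big\}.$$

*Proof.* Suppose that the spectral radius is at most $r<1$. Theorem 3.1 gives $1-r\le4N\lambda_{\min}$.

For the second bound, let $Ax=\lambda_{\min}A_Dx$ with $x^TA_Dx=1$. If $y$ has the blocks $\chi_kx_k$ with $\chi_k\in R$, then

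$$y^TAy=\lambda_{\min}\,y^TA_Dy-\sum_{k=1}^{N-1}(\chi_{k+1}-\chi_k)^2\,x_{k+1}^TA_{k+1,k}x_k. \tag{6.1}$$

Take $\chi_k=\sin\frac{k\pi}{m+1}$ for $1\le k\le m$, and $\chi_k=0$ for all other integers. Then

$$\sum_k(\chi_{k+1}-\chi_k)^2\le\frac{\pi^2}{m^2}\sum_k\chi_k^2,\qquad-\sum_kx_{k+1}^TA_{k+1,k}x_k=\frac{1-\lambda_{\min}}2\le\frac12 .$$

For every translate of $\chi$, the vector $y$ has at most $m$ nonzero blocks, so $y^TAy\ge\frac{1-r}{4m}y^TA_Dy$ by Lemma 2.1(ii). Summing (6.1) over all translates, we get

$$\frac{1-r}{4m}\le\lambda_{\min}+\frac{\pi^2}{2m^2}.$$

Choose the integer $m$ between $40/(1-r)$ and $41/(1-r)$. Then $\lambda_{\min}\ge(1-r)/(8m)\ge(1-r)^2/328$, and $\sqrt{328}<19$. ∎

**Corollary 6.1.** *Consider the Dirichlet model problems with mesh size $h$ in the natural ordering. For all real $\gamma$ and $\omega$,*

(1) *the pointwise SAOR method for $\operatorname{tridiag}(-1,2,-1)$ has convergence factor at least $1-2\pi^2h$;*

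(2) *the line SAOR method for the five-point matrix on the unit square has convergence factor at least $1-4\pi^2h$.*

*Proof.* In both cases $N<1/h$. In the first, $\lambda_{\min}=1-\cos\pi h\le\pi^2h^2/2$. In the second, $\lambda_{\min}=(2-2\cos\pi h)/(2-\cos\pi h)\le\pi^2h^2$. Apply Theorem 6.1. ∎

With a suitable $\omega$, the SSOR method already has a convergence factor at most $1-ch$, $c>0$, on these problems [3, 15]. Thus the second parameter can improve the rate on the model problems by at most a constant factor, although it gains a power of $n$ on the sparse matrices of Section 5.
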